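# On the Number of Eaves-type Conditions Needed for the Solution Existence of Convex Quadratic Programming Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex quadratic program in a Hilbert space whose objective has a Legendre quadratic form and whose nonempty constraint set is given by $m$ nonlinear convex quadratic inequalities and finitely many linear ones. Fix all data except the linear term $c$ of the objective, and call any system of weak and strict linear inequalities in $c$ an Eaves-type condition. Solution existence is equivalent to a disjunction of $2^m$ such conditions. We prove that this number is optimal. For each $m\ge1$ we construct a problem with $3m+2$ constraints for which no logical combination of fewer conditions is necessary and sufficient, even when $c$ is confined to a certain five-dimensional subspace. On subspaces of dimension at most four, the number of conditions needed is bounded by an absolute constant. If arbitrary closed or open conditions on $c$ are used instead, the optimal number is $2m+1$.

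## 1. Introduction

By a theorem of Eaves [8], a feasible convex quadratic program with linear constraints in $\mathbb R^n$ has a solution exactly when its linear term is nonnegative on a certain cone of recession directions. Existence under nonlinear constraints was studied by T. Terlaky [14], Z.-Q. Luo and S. Zhang [12], E. G. Belousov and D. Klatte [2], and J. E. Martínez-Legaz et al. [13]. For Hilbert spaces, see J. F. Bonnans and A. Shapiro [4], V. V. Dong and N. N. Tam [6, 7], and S. Gonzalez Zerbo et al. [10].

With nonlinear constraints, Eaves' condition is no longer sufficient. For objectives with a Legendre form, Dong and Tam [6, Theorem 3.5] gave one necessary condition and three sufficient ones. They showed by examples that none of the four is exact, and asked for a verifiable necessary and sufficient condition.

Our aim is to determine how long an exact version of their theorem has to be. Each of their four conditions is a system of weak and strict linear inequalities in the linear term $c$. We admit all such systems, finite or infinite, depending on the other data in any way and combined by any logical formula. For feasible problems with a Legendre form and $m\ge1$ nonlinear constraints, we prove that the number of systems needed in the worst case is exactly $2^m$.

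The main contribution is the lower bound; we know of no earlier bound of this kind beyond the examples in [6]. The mechanism of the upper bound is known in $\mathbb R^n$. There, Caron and Obuchowska [5] decide boundedness by removing constraints with the help of successive linear programs, and boundedness is also characterized by the duality theory of [14]. We put that mechanism in closed form in Hilbert space, which answers the question of [6]. Our example uses the tent map with weights $4^{-j}$, as in Yarotsky [15]. Folding of this kind was used by Ben-Tal and Nemirovski [3] to describe polygons with exponentially many sides.

Section 2 fixes the notation and defines the criteria under study. Section 3 proves the two bounds. It then examines what happens when $c$ has fewer degrees of freedom, when nonconvex conditions are allowed, and when the Legendre assumption is dropped. Section 4 ends with an open question.

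## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space. We study the problem

$$
\begin{aligned}
\min\ \ & f(x)=\tfrac12\langle x,Tx\rangle+\langle c,x\rangle\\
\text{s.t.}\ \ & g_i(x)=\tfrac12\langle x,T_ix\rangle+\langle c_i,x\rangle+\alpha_i\le0,\quad i=1,\dots,p,
\end{aligned}
\tag{CQP}
$$

where $T,T_i$ are bounded, self-adjoint and positive semidefinite. The constraints are numbered so that $T_i\ne0$ exactly for $i\in M=\{1,\dots,m\}$. The constraint set $F$ is always assumed nonempty. All data except $c$ are fixed, and we put

$$\Sigma=\{c\in\mathcal H\mid \text{(CQP) has a solution}\}.$$

**Definition 2.1.** (See [11]) A weakly lower semicontinuous quadratic form $Q$ is a *Legendre form* if $x^k\rightharpoonup x$ and $Q(x^k)\to Q(x)$ together imply $x^k\to x$.

The next facts are standard (cf. [4, 11]).

**Proposition 2.2.** *The nonnegative form $Q(x)=\langle x,Tx\rangle$ is a Legendre form if and only if $T$ has finite-dimensional kernel and closed range. In that case, the form of every bounded self-adjoint operator $S\ge T$ is also a Legendre form.*

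*Proof.* The range of $T$ is closed exactly when $Q(x)\ge\delta\|x\|^2$ on $(\ker T)^\perp$ for some $\delta>0$. If $x^k\rightharpoonup x$, then $Q(x^k)-Q(x)-Q(x^k-x)\to0$. So $Q$ fails to be Legendre exactly when it tends to zero along some weakly null sequence of unit vectors.

If $\ker T$ is infinite-dimensional, an orthonormal sequence in it is such a sequence. If the range is not closed, take unit vectors in $(\ker T)^\perp$ with $Q\to0$; their weak cluster points lie in $\ker T\cap(\ker T)^\perp=\{0\}$. In the remaining case no such sequence exists, since its components in $\ker T$ and $(\ker T)^\perp$ would both tend to zero. Finally, such a sequence for $S$ is also one for $T$. □

**Theorem 2.3.** (See [6, Theorem 3.2]) *If $\langle x,Tx\rangle$ is a Legendre form and $f$ is bounded from below on $F$, then $c\in\Sigma$.*

**Definition 2.4.** An *Eaves-type condition* on $c$ is a condition of the form

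$$\langle c,v\rangle\ge\beta\quad\forall (v,\beta)\in A,\qquad \langle c,v\rangle>\beta\quad\forall (v,\beta)\in B,$$

where $A,B$ are arbitrary subsets of $\mathcal H\times\mathbb R$. A *criterion of length $N$* on a subspace $E\subset\mathcal H$ is a list of $N$ such conditions whose truth values determine, for every $c\in E$, whether $c\in\Sigma$. When $E$ is not mentioned, $E=\mathcal H$.

We identify a condition with the set $C$ of vectors satisfying it. These sets are the evenly convex sets of Fenchel [9]. They include all closed convex sets and all open convex sets. Let $\widetilde C$ be the closed convex set obtained by making all the inequalities weak. Then

$$\theta C+(1-\theta)\widetilde C\subset C\qquad\text{for }0<\theta\le1.\tag{2.1}$$

**Example 2.5.** Let $K=\{v\mid Tv=0,\ T_iv=0,\ \langle c_i,v\rangle\le0\text{ for all }i\}$. The necessary condition of [6, Theorem 3.5] is

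(a) $\langle c,v\rangle\ge0$ for all $v\in K$.

The three sufficient conditions are

(b) $c=0$;

(c) $\langle c,v\rangle>0$ for all $v\in K\setminus\{0\}$;

(d) condition (a) holds, and $\langle c_i,v\rangle=0$ for all $v\in K$ and $i\in M$.

All four are of Eaves type. For (d), note that with the constraints fixed it either coincides with (a) or holds for no $c$.

We will also use one result from graph theory.

**Proposition 2.6.** (See [1]) *Suppose that each edge of a simple planar graph carries one of two labels. Then the vertices can be coloured with $80$ colours so that the label of each edge is determined by the colours of its ends.*

## 3. Length of solution existence criteria

Our lower bounds for criteria rest on the following lemma. Fix a subspace $E$ and vectors $a,b\in E$. Call $z^*\in\mathbb R$ a *threshold* if there are $e\in E$ and a set $W\subset\mathbb R$ with boundary point $z^*$ such that

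$$a+zb+te\in\Sigma\iff z\in W\qquad\text{for all }z\in\mathbb R,\ t>0.\tag{3.1}$$

Different thresholds may use different $e$ and $W$.

**Lemma 3.1.** *If there is a criterion of length $N$ on $E$, then there are at most $2N$ thresholds.*

*Proof.* Let $C_1,\dots,C_N$ be the conditions, and put $I_k=\{z\mid a+zb\in\widetilde C_k\}$. These sets do not depend on $e$. It suffices to show that each threshold $z^*$ is the least or the greatest element of some $I_k$.

Take $e$ and $W$ as in (3.1), and consider the convex plane sets

$$D_k=\{(z,t)\mid t>0,\ a+zb+te\in C_k\}.$$

For each $t>0$, the point $(z^*,t)$ lies on the boundary of some $D_k$. Otherwise all $N$ truth values would be constant near it, contrary to (3.1). Hence one set $D_k$ has infinitely many of the points $(z^*,1/n)$ on its boundary. In particular $D_k\neq\emptyset$, and letting $n\to\infty$ gives $z^*\in I_k$.

Take three of these boundary points. A line supporting $\overline{D_k}$ at the middle one must contain the other two. Thus $\overline{D_k}$ lies on one side of the line $z=z^*$. On the other hand, $D_k\ne\emptyset$ and (2.1) give $I_k\times\{0\}\subset\overline{D_k}$. So $I_k$ lies on one side of $z^*$, as required. □

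We first establish the upper bound. For $J\subset M$ put

$$K_J=\{v\mid Tv=0,\ \ T_iv=0\ (i\in J),\ \ \langle c_i,v\rangle\le0\ (i=1,\dots,p)\},$$

$$K_J'=\{v\in K_J\mid \langle c_i,v\rangle<0\text{ for some }i\in J\},$$

and consider the Eaves-type condition

$$\langle c,v\rangle\ge0\quad\forall v\in K_J,\qquad\langle c,v\rangle>0\quad\forall v\in K_J'.\tag{$E_J$}$$

**Theorem 3.2** (Exact Eaves-type Theorem). *Let $\langle x,Tx\rangle$ be a Legendre form. Then (CQP) has a solution if and only if $(E_J)$ holds for some $J\subset M$. In particular, there is a criterion of length $2^m$.*

*Proof.* Suppose that (CQP) has a solution. For $J\subset M$ let

$$F_J=\{x\mid g_i(x)\le0\ (i\in J),\ \ \langle c_i,x\rangle+\alpha_i\le0\ (i\in\{1,\dots,p\}\setminus J)\}.$$

Then $F_M=F$, and $F_J$ grows as $J$ shrinks. Choose a minimal $J$ for which the value sets $f(F_J)$ and $f(F)$ coincide. For $v\in K_J$ we have

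$$f(x+tv)=f(x)+t\langle c,v\rangle,\qquad g_i(x+tv)=g_i(x)+t\langle c_i,v\rangle\quad(i\in J).\tag{3.2}$$

Thus $v$ is a recession direction of $F_J$. Since $f$ is bounded from below on $F_J$, we get $\langle c,v\rangle\ge0$.

Assume that $\langle c,v\rangle=0$ and $\langle c_j,v\rangle<0$ for some $j\in J$. By (3.2), every $x\in F_{J\setminus\{j\}}$ satisfies $x+tv\in F_J$ and $f(x+tv)=f(x)$ for large $t$. Hence $f(F_{J\setminus\{j\}})=f(F_J)$, contrary to minimality. This proves $(E_J)$.

Conversely, suppose that $(E_J)$ holds. The space $L=\ker T\cap\bigcap_{i\in J}\ker T_i$ is finite-dimensional, so the cone $K_J\subset L$ is finitely generated. By checking its generators we find $\varepsilon>0$ such that

$$\Big\langle c+\varepsilon\sum_{i\in J}c_i,\ v\Big\rangle\ge0\qquad\forall v\in K_J.$$

Farkas' lemma in $L$ gives $\mu_1,\dots,\mu_p\ge0$ with

$$r:=c+\varepsilon\sum_{i\in J}c_i+\sum_{i=1}^p\mu_ic_i\in L^\perp.$$

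Put $S=T+\varepsilon\sum_{i\in J}T_i$, so that $\ker S=L$. For $x\in F$ we have $\langle c_i,x\rangle+\alpha_i\le g_i(x)\le0$. Therefore

$$f(x)\ge f(x)+\varepsilon\sum_{i\in J}g_i(x)+\sum_{i=1}^p\mu_i(\langle c_i,x\rangle+\alpha_i)=\tfrac12\langle x,Sx\rangle+\langle r,x\rangle+\text{const}.$$

By Proposition 2.2, the range of $S$ is $L^\perp$, which contains $r$. So the right-hand side is bounded from below on $\mathcal H$, and Theorem 2.3 applies. □

**Remark 3.3.** Each $(E_J)$ implies condition (a) of Example 2.5. Condition (b) implies $(E_\emptyset)$, and each of (c), (d) implies $(E_M)$.

The condition of Theorem 3.2 can be verified in the manner of [5]. Start with $J=M$ and look for

$$v\in K_J\quad\text{with}\quad\langle c,v\rangle\le0,\qquad\langle c,v\rangle+\sum_{i\in J}\langle c_i,v\rangle=-1.$$

If there is no such $v$, then $(E_J)$ holds. If $\langle c,v\rangle<0$, the problem is unbounded. Otherwise delete from $J$ an index $j$ with $\langle c_j,v\rangle<0$, which preserves $f(F_J)$, and repeat. At most $m+1$ linear systems on the finite-dimensional space $\ker T$ are solved.

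In the constructions below, the variables are the coordinates of $x$ along a fixed finite orthonormal system in $\ker T$. Linear forms in these variables are identified with vectors of $\mathcal H$. Suppose that $c$ and the constraints involve only these variables. Projection onto the span of the system preserves feasibility and $\langle c,x\rangle$, and makes the quadratic term zero. For a Legendre form, Theorem 2.3 therefore gives

$$c\in\Sigma\iff\langle c,\cdot\rangle\text{ is bounded from below on }F.\tag{3.3}$$

We now come to the main result.

**Theorem 3.4** (Lower Bound). *Let $m\ge1$, and let $\langle x,Tx\rangle$ be a Legendre form with $\dim\ker T\ge2m+4$. There are $m$ convex quadratic constraints with rank-one operators, $2m+2$ linear constraints, and a five-dimensional subspace $E$, such that Slater's condition holds and every criterion on $E$ has length at least $2^m$.*

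*Proof.* We use the $2m+4$ variables $h,y_0,\dots,y_m,u_0,\dots,u_m,w$. For $j\in M$ and $\sigma=\pm1$ put

$$\ell_j^{\sigma}=h-y_j-2\sigma y_{j-1}.$$

The constraints are

$$(u_j-u_0)^2\le\ell_j^{+1},\quad\ \ell_j^{-1}\ge0,\quad\ u_j\ge0\quad(j\in M),\qquad -u_0\le w\le u_0.\tag{3.4}$$

They all hold strictly when $h=u_0=\dots=u_m=1$ and the other variables are zero. Let $E$ be spanned by the five forms

$$h,\qquad y_0,\qquad\sum_{j=1}^m4^{-j}y_j,\qquad a=u_0+\sum_{j=1}^m2^{j-1}u_j,\qquad b=-w.$$

Fix $J\subset M$. Put $\sigma_j=1$ for $j\in J$ and $\sigma_j=-1$ otherwise. Define

$$\gamma_m=4^{-m},\qquad\gamma_j=4^{-j}-2\sigma_{j+1}\gamma_{j+1}\quad(1\le j<m).$$

Backward induction gives $0<\gamma_j<2\cdot4^{-j}$. Moreover,

$$e_J:=\sum_{j=1}^m\gamma_j\ell_j^{\sigma_j}=\Big(\sum_{j=1}^m\gamma_j\Big)h-2\sigma_1\gamma_1y_0-\sum_{j=1}^m4^{-j}y_j\in E.$$

Let $\omega_J=1+\sum_{j\in J}2^{j-1}$. We claim that

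$$a+zb+te_J\in\Sigma\iff|z|\le\omega_J\qquad\text{for all }z\in\mathbb R,\ t>0.\tag{3.5}$$

*Case 1: $|z|\le\omega_J$.* On $F$, all the forms $\ell_j^{\pm1}$ and $u_j$ are nonnegative, and $|w|\le u_0$. Hence, on $F$,

$$a+zb+te_J\ \ge\ (\omega_J-|z|)u_0+\sum_{j\in J}\Big[t\gamma_j(u_j-u_0)^2+2^{j-1}(u_j-u_0)\Big].$$

The first term is nonnegative and each bracket is bounded from below. By (3.3), a solution exists.

*Case 2: $|z|>\omega_J$.* Define

$$\bar h=1,\qquad\bar y_m=0,\qquad\bar y_{j-1}=\tfrac12\sigma_j(1-\bar y_j)\quad(j=m,\dots,1).$$

Backward induction gives $|\bar y_j|<1$. At $(\bar h,\bar y)$ we therefore have

$$\ell_j^{\sigma_j}=0,\qquad\ell_j^{-\sigma_j}=2(1-\bar y_j)>0.$$

For $\rho,s>0$, consider the point with

$$(h,y)=s(\bar h,\bar y),\qquad u_0=\rho,\qquad w=\rho\operatorname{sgn}z,\qquad u_j=\begin{cases}\rho,&j\in J,\\0,&j\in M\setminus J.\end{cases}$$

It satisfies the linear constraints in (3.4). For $j\in J$, the quadratic constraint reads $0\le0$. For $j\notin J$ it reads $\rho^2\le2s(1-\bar y_j)$, which holds for large $s$. At this point $e_J=0$, so the objective equals $(\omega_J-|z|)\rho$. This tends to $-\infty$ as $\rho\to\infty$, and (3.5) is proved.

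As $J$ runs over the subsets of $M$, the number $\omega_J$ runs over $1,\dots,2^m$. By (3.5), the $2^{m+1}$ numbers $\pm1,\dots,\pm2^m$ are thresholds for the same pair $a,b$. Lemma 3.1 completes the proof. □

**Remark 3.5.** Theorem 3.4 bounds the number of conditions that an exact statement must contain. It does not bound running time, as Remark 3.3 shows. It does imply that a procedure which tests Eaves-type conditions one after another, and sees only their truth values, needs at least $m+1$ tests for some $c$. Indeed, a procedure making at most $k$ tests involves at most $2^k-1$ conditions.

An exponential bound persists when there are no linear constraints.

**Example 3.6.** Let $m\ge2$ and $n=\lfloor m/2\rfloor$, and let $\langle x,Tx\rangle$ be a Legendre form with $\dim\ker T\ge m+n+1$. We use variables $x_0,\dots,x_n,y_1,\dots,y_m$ and write $\pi(s)=\sum_{k=0}^n x_ks^k$. For distinct primes $q_1,\dots,q_m$, impose

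$$\pi(-q_i)^2\le y_i,\qquad i=1,\dots,m.$$

Let $|J|=n$ and $t>0$. The form $x_0-zx_n+t\sum_{i\in J}y_i$ is bounded from below on $F$ exactly when $x_0-zx_n$ vanishes on the kernel of the quadratic form $\sum_{i\in J}\pi(-q_i)^2$. This kernel is spanned by the polynomial $\prod_{i\in J}(s+q_i)$, so the requirement is $z=\prod_{i\in J}q_i$. These products are distinct thresholds. By Lemma 3.1, every criterion has length at least $\frac12\binom mn$.

The next two theorems use the following properties of the set $\Sigma_J$ of vectors satisfying $(E_J)$.

**Lemma 3.7.** *Let $\langle x,Tx\rangle$ be a Legendre form.*

(i) *We have $\Sigma_J=P_J\cap U_J$, where $P_J$ is given by finitely many weak, and $U_J$ by finitely many strict, homogeneous linear inequalities. Moreover, $U_\emptyset=\mathcal H$.*

(ii) *We have $\Sigma_J+\Sigma_{J'}\subset\Sigma_{J\cup J'}$. In particular, $\Sigma$ is a convex cone.*

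*Proof.* Fix finitely many generators of $K_J$. A nonnegative combination of them lies in $K_J'$ exactly when some generator in $K_J'$ has a positive coefficient. So it suffices to impose $(E_J)$ on the generators, which gives (i). Part (ii) follows from $K_{J\cup J'}=K_J\cap K_{J'}$ and $K'_{J\cup J'}\subset K'_J\cup K'_{J'}$. □

We now show that, for large $m$, the dimension five in Theorem 3.4 cannot be lowered.

**Theorem 3.8** (Four Parameters). *There is an absolute constant $N_0$ with the following property. If $\langle x,Tx\rangle$ is a Legendre form and $\dim E\le4$, then there is a criterion of length at most $N_0$ on $E$, whatever the number of constraints.*

*Proof.* A basis splits $E$ into at most $16$ closed orthants. Each orthant, and also $\{0\}$, is described by one Eaves-type condition. Each orthant is the cone over a simplex $\Delta$ of dimension at most three, and every affine function on $\Delta$ is the restriction of a continuous linear form. Since $\Sigma$ is a cone, it suffices to describe $S=\Sigma\cap\Delta$ by a bounded number of systems of weak and strict affine inequalities. We may assume $S\neq\emptyset$.

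For a polytope $G\subset\Delta$, put $G^*=\overline{S\cap G}$. By Lemma 3.7, $S\cap G$ is convex and $G^*$ is a finite union of polytopes. Hence $G^*$ is a polytope, possibly empty, and its relative interior $\operatorname{ri}G^*$ lies in $S$.

*Claim.* For each polytope $Q\subset\Delta$ and each $k\in\{1,2\}$, there are at most $400$ polytopes in $\Delta$ such that, for every $k$-dimensional face $G$ of $Q$, the set $G^*$ is a face of one of them.

The incidence graph between the vertices and the $k$-faces of $Q$ is planar, because $\dim Q\le3$. Label its edge $(q,G)$ according to whether $q\in G^*$, and apply Proposition 2.6. If $k=2$, also use the five colour theorem to colour the $2$-faces so that two faces sharing an edge have different colours. The colourings divide the $k$-faces into at most $400$ classes.

Two distinct faces $G,G'$ in one class have at most a vertex in common. If they share a vertex $q$, then $q\in G^*$ if and only if $q\in G'^*$. Thus $G'^*\cap G\subset G^*$. Let $Q'$ be the convex hull of the sets $G'^*$ over the class. For $G$ in the class, $Q'\cap G$ is a face of $Q'$, since $G$ is a face of $Q\supset Q'$. For the same reason,

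$$Q'\cap G=\operatorname{conv}\bigcup_{G'}(G'^*\cap G)=G^*.$$

This proves the claim.

Let $\mathcal Q_1$ consist of $\overline S$ and the polytopes obtained from it by the claim with $k=2$. Let $\mathcal Q_2$ consist of the members of $\mathcal Q_1$ and the polytopes obtained from them with $k=1$. Then $|\mathcal Q_2|\le401^2$.

We check that each $x\in S$ satisfies $x\in\operatorname{ri}G\subset S$ for some face $G$ of a member of $\mathcal Q_2$. This is clear if $x\in\operatorname{ri}\overline S$, or if $x$ is a vertex of a member. If $x$ lies in a $2$-face $G$ of $\overline S$, then either $x\in\operatorname{ri}G^*$ and we are done, or $x$ lies in a face of dimension at most one of a member of $\mathcal Q_1$. Finally, if $x$ lies in an edge $G$ of a member of $\mathcal Q_1$, then either $x\in\operatorname{ri}G^*$ or $x$ is a vertex of $G^*$.

It remains to describe a union of relative interiors of faces of a single polytope $Q$. Its part coming from $k$-faces is $X\setminus Y$, where $X$ is a union of $k$-faces and $Y$ is the union of all faces of lower dimension. For each face $G$, choose an affine function that is nonnegative on $Q$ and vanishes there exactly on $G$. Any union of faces is then $Q\setminus O$, where $O$ is the set on which all the corresponding functions are positive. So one system for $Q$, and two for each $k=0,1,2,3$, suffice. Hence $S$ is described by at most $9\cdot401^2$ systems. □

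The exponential growth is due to the convexity of Eaves-type conditions. With arbitrary closed or open conditions, the exact number becomes linear in $m$. The lower bound below uses the classical alternation argument for Hausdorff's difference hierarchy, applied to copies of the parabola in [6, Example 3.6].

**Theorem 3.9** (Closed and Open Conditions). *Let $\langle x,Tx\rangle$ be a Legendre form.*

(a) *The set $\Sigma$ is a Boolean combination of $2m+1$ closed or open sets.*

(b) *If $\dim\ker T\ge2m+1$, there are $m$ nonlinear constraints for which fewer sets do not suffice.*

*Proof.* (a) By Lemma 3.7(ii), each $c\in\Sigma$ has a largest set $J(c)$ with $c\in\Sigma_{J(c)}$. Consider the finitely many linear forms that define the sets $P_J$ and $U_J$. Choose an open ball $V_c$ about $c$ such that every form which is nonzero at $c$ keeps its sign on the ball of twice the radius. Then $V_c\subset U_{J(c)}$.

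If $c'\in\Sigma\cap V_c$, all the forms have the same signs at $2c'-c$ as at $c'$, so $2c'-c\in\Sigma$. Applying Lemma 3.7(ii) to $2c'=c+(2c'-c)$, we get $J(c')\supset J(c)$.

Let $Y_k=\{c\in\Sigma\mid |J(c)|=k\}$. For $c\in Y_k$, the preceding inclusion gives $Y_k\cap V_c\subset P_{J(c)}$. Consequently,

$$\overline{Y_k}\cap V_c\subset P_{J(c)}\cap U_{J(c)}\subset\Sigma.$$

It follows that

$$\Sigma=P_\emptyset\cup\bigcup_{k=1}^m\Big(\overline{Y_k}\cap\bigcup_{c\in Y_k}V_c\Big).$$

This formula uses $m+1$ closed sets and $m$ open sets.

(b) Use variables $x_0,\dots,x_m,y_1,\dots,y_m$ and the constraints $x_i^2\le y_i$ for $i\in M$. Let $c=\sum_{i=0}^m\xi_ix_i+\sum_{i=1}^m\eta_iy_i$ with all $\eta_i\ge0$. By (3.3), $c\in\Sigma$ exactly when $\xi_0=0$ and $\xi_i=0$ for each $i\in M$ with $\eta_i=0$.

Suppose that $\Sigma$ is a Boolean combination of $N$ closed or open sets. Passing to complements, we may take them all closed. Starting from $c=0$, give positive values successively to

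$$\xi_1,\ \eta_1,\ \xi_2,\ \eta_2,\ \dots,\ \xi_m,\ \eta_m,\ \xi_0.$$

Take each value so small that $c$ enters none of the closed sets that it was outside before the step. Every step changes whether $c\in\Sigma$, so at every step $c$ leaves one of the sets. Hence $N\ge2m+1$. □

Finally, the Legendre property is exactly what guarantees a finite criterion for all constraint sets.

**Theorem 3.10** (Non-Legendre Forms). *If $\langle x,Tx\rangle$ is not a Legendre form, then there is a feasible problem (CQP) with this operator $T$ and a single constraint that has no criterion of finite length.*

*Proof.* We first choose the constraint and a closed subspace $E$ so that $\Sigma\cap E$ is a dense proper subspace of $E$. By Proposition 2.2, there are two cases.

If the range of $T$ is not closed, take $g_1=-1$ and let $E$ be the closure of that range. Then $\Sigma$ is the range of $T$.

Otherwise $\ker T$ contains an orthonormal sequence $(e^n)$. Let $E$ be its closed span, and put

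$$T_1x=\sum_{n}n^{-1}\langle x,e^n\rangle e^n,\qquad g_1(x)=\tfrac12\langle x,T_1x\rangle-1.$$

Slater's condition holds, so a solution satisfies $Tx+c+\lambda T_1x=0$ for some $\lambda\ge0$. For $c\in E$, projection onto $E$ shows that $c$ is in the range of $T_1$. Conversely, if $c=T_1u\ne0$ with $u\in E$, then the negative multiple of $u$ at which $g_1=0$ satisfies the Kuhn–Tucker conditions. Also $0\in\Sigma$. So $\Sigma\cap E$ is the range of $T_1$.

In both cases the boundary of $\Sigma\cap E$ in $E$ is all of $E$. Now let $C$ be an Eaves-type condition with $C\cap E\ne\emptyset$. By (2.1), $C$ contains the interior of $\widetilde C\cap E$ relative to $E$. The boundary of $C\cap E$ thus lies in the boundary of the closed set $\widetilde C\cap E$, and is nowhere dense in $E$. A Boolean combination of finitely many such sets also has nowhere dense boundary, so it cannot equal $\Sigma\cap E$. □

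## 4. Conclusions

For feasible convex quadratic programs with a Legendre form and $m$ nonlinear constraints, the Eaves-type theorem of Dong and Tam can be completed to a necessary and sufficient statement with $2^m$ alternatives. In the worst case, no choice of Eaves-type conditions and no way of combining them gives a shorter statement. This already happens on a five-dimensional space of linear terms, whereas a bounded number of conditions suffices on every four-dimensional one.

One question left open concerns conditions tested one after another. Remark 3.5 shows that $m+1$ tests may be necessary. Locating the deleted index in Remark 3.3 by bisection shows that $O(m\log m)$ tests suffice. Do $O(m)$ tests always suffice?
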